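# The Price of Monotonicity in Selective-Prediction Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

To refute the claim that some rule in a menu meets a coverage–risk contract, an auditor can run the intersection–union test (IUT). Cieślak and Czyżewski showed that this can be wasteful: at some laws the IUT needs $k/\gamma^2$ samples where another valid audit needs $\sqrt k/\gamma^2$. We prove that savings of this kind always reward the vendor for making mistakes. Call an audit *monotone* if replacing a correct answer by a wrong answer, or by no answer, never helps the vendor. For **every** menu of VC dimension $d$ and at **every** law with margin $\gamma$ and conditional risk bounded away from 0 and 1, the IUT matches the best monotone audit designed for that law, up to logarithms and an additive $d/\gamma$. The common cost is an explicit local entropy of the menu. The lower bound also constrains non-monotone audits, since they can be passed by a vendor who spoils a small fraction $\varepsilon$ of its own answers online. On the sign family, in the regime of our theorem, resisting such a vendor costs $\Theta\big(k\min\{1,\varepsilon/\gamma\}^2/(\gamma^2\log k)\big)$. The general lower bound is therefore attained, including its logarithm.

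## 1 Introduction

A vendor asserts that some permitted acceptance rule keeps a fraction $\kappa$ of inputs at risk at most $\alpha$. The IUT rejects this assertion when each rule fails a separate test. Whether one should use anything else is an old dispute. For several independent normal means, Lehmann (1952) proved that the IUT is uniformly most powerful among monotone tests. Berger (1989) constructed more powerful non-monotone tests, and Perlman and Wu (1999) objected that such tests draw unreasonable conclusions.

With large menus much more is at stake. Cieślak and Czyżewski (2026), cited below as CC, found a polynomial gap between the IUT and the best valid audit. On their sign families they proved that the gap affects every audit that never rejects while a rule looks empirically feasible, and they offered this property as a counterpart of monotonicity. That property is defined through the plug-in estimate, however. Lehmann's condition leaves the auditor free to pool evidence across overlapping rules in any increasing way. We show that this freedom buys little, whatever the menu.

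**The main result in one line.** Let $H_\gamma(r)$ be the metric entropy, at resolution $r$, of the rules that miss the contract by at most $\gamma$. Let $\gamma_*$ be the smallest such margin. Then

$$
N_{\rm mon}\;\approx\;N_{\rm IUT}\;\approx\;\mathfrak E:=\sup_{\gamma_*\le\gamma\le r\le1}\frac{r\,\{1+H_\gamma(r)\}}{\gamma^2},
\tag{1}
$$

up to logarithmic factors and an additive $d/\gamma_*$. This holds law by law. The monotone audit may be tailored to the true law, while the IUT knows nothing about it.

**Contributions.**

1. *A high-dimensional Lehmann theorem* (Section 3). We prove (1) for arbitrary menus. For $K$ intervals it gives the abstention-odds law at a single constant-risk law. When risk varies strictly with the score, it gives the different rate $\gamma^{-2}+K\gamma^{-3/2}$.
2. *A sabotage barrier* (Section 4). We bound the sample size of any valid audit in terms of the number of deliberate mistakes it withstands.
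3. *Sharpness* (Section 5). On the sign family the barrier is exact up to constants, and monotone audits beat the IUT by a factor of order $\log k$.

**Table 1.** Sample sizes at a fixed law. The sign family has $k$ groups and margin $\gamma$. See the theorems for parameter ranges.

| Audits | Sign family | Arbitrary menu |
|---|---|---|
| All valid audits | $\Theta(\sqrt k/\gamma^2)$ (CC) | not studied here |
| Resisting $\varepsilon$-sabotage | $\Theta\big(\frac{k\min\{1,\varepsilon/\gamma\}^2}{\gamma^2\log k}\big)$ (Thm. 3) | entropy lower bound (Thm. 2) |
| Monotone | $\Theta\big(\frac{k}{\gamma^2\log k}\big)$ (Thm. 3) | $\approx\mathfrak E$ (Thm. 1) |
| IUT | $\Theta(k/\gamma^2)$ (CC) | $\approx\mathfrak E$ (Thm. 1) |

**Positioning.** The usual lower bound hides the true law in a mixture of null laws. It applies to all valid audits, so on the sign family it cannot pass $\sqrt k/\gamma^2$. We instead turn a given audit into a short code for the menu. For each nearly feasible rule we find a null law at which the audit's sensitivity to individual answers traces out that rule. Monotonicity makes these sensitivities nonnegative, and nonnegative quantities can be estimated from very little information.

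## 2 The audit problem

An observation is a pair $(S,L)$ of score and binary loss, or the symbol $\bot$ for "no answer". The symbol $\bot$ acts as a score that no rule accepts. Fix $\kappa,\alpha\in(0,1)$, $0<\delta<\beta<1$, and a menu $\mathcal A$ of score sets with VC dimension $d\ge1$. We make the usual measurability assumptions on $\mathcal A$.

A law $Q$ is *feasible* if some $A\in\mathcal A$ satisfies
$$Q(S\in A)\ge\kappa,\qquad Q(S\in A,L=1)\le\alpha\,Q(S\in A).$$
An audit $\phi$ maps $n$ observations to a rejection probability. It is *valid* if $\mathbb E_{Q^n}\phi\le\delta$ for every feasible $Q$.

The true law $P$ always answers. It has score law $\mu$ and conditional risk $\eta(s)=P(L=1\mid S=s)\in[a,1-a]$ for some $a>0$. The *margin* of a rule is
$$m(A)=\max\Big\{\int_A(\eta-\alpha)\,d\mu,\ \ \kappa-\mu(A)\Big\},$$
and we assume $\gamma_*=\inf_Am(A)>0$. A family of rules is *$r$-separated* if $\mu(A\triangle A')\ge r$ for distinct members. We write $H_\gamma(r)$ for the logarithm of the largest size of an $r$-separated subfamily of $\{A:m(A)\le\gamma\}$, or zero if that set is empty.

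**The exact IUT.** Let $T_A$ count the accepted observations and $E_A$ the accepted errors. Let $U_A$ be the Clopper–Pearson upper bound on coverage and $L_A$ the lower bound on risk, each at error $\delta/2$. The IUT rejects if every rule has $U_A<\kappa$ or $L_A>\alpha$. It is valid (Berger, 1982; CC, Proposition 1). Let $N_{\rm IUT}$ be the least $n$ at which it has power $\beta$ at $P$.

**Definition 1 (Monotone audits).** An audit is *monotone* if $\phi$ does not decrease when an observation $(s,0)$ is replaced by $(s,1)$ or by $\bot$. Let $N_{\rm mon}$ be the least $n$ at which some valid monotone audit has power $\beta$ at $P$.

Neither replacement raises any $U_A$ or lowers any $L_A$, so the IUT is monotone. The next requirement is much weaker.

**Definition 2 (Sabotage).** Items drawn from $P$ arrive one at a time. Having seen the earlier reported pairs and the current score, a vendor may *spoil* the current item, which is then reported with loss 1. An audit *resists $\varepsilon$-sabotage* if it rejects with probability at least $\beta$ against every strategy that spoils at most $\varepsilon n$ items. Let $N_\varepsilon$ be the least $n$ at which some audit resists $\varepsilon$-sabotage and has level $\delta$ over the feasible laws with score marginal $\mu$.

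The saboteur sees neither the current label nor the future, and can only make its record worse. For every $\varepsilon\in(0,1]$,
$$N_\varepsilon\le N_{\rm mon}\le N_{\rm IUT}.$$

## 3 The local-entropy law

Throughout, $\mathcal L=\log(ed/\gamma_*)$.

**Theorem 1 (Instance optimality of the IUT).** There are constants $C,C'$ depending only on $(a,\alpha,\kappa,\delta,\beta)$ such that, for every menu and every law as above,
$$
N_{\rm mon}\le N_{\rm IUT}\le C\mathcal L^2\Big(\mathfrak E+\frac d{\gamma_*}\Big)\le C'\mathcal L^4\Big(N_{\rm mon}+\frac d{\gamma_*}\Big).
$$

*Proof idea.* The middle inequality is a chaining bound. The last inequality is the substance of the theorem. It follows by applying Theorem 2 below at each margin and each resolution (Appendix C).

**Corollary 1 (Interval menus).** Let scores be uniform on $[0,1]$, let $\mathcal A$ consist of the unions of at most $K\ge9$ intervals, and let $w_0=\min\{\kappa,1-\kappa\}$.

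(i) Suppose $\eta\equiv\alpha+\gamma$. If $\gamma\log K$ is below a constant depending on $(a,\kappa,\delta,\beta)$, then
$$N_{\rm mon}\ge\frac{c\,K(1-\kappa)}{\kappa\gamma^2\log(K/\gamma)\log(1/w_0)},$$
where $c>0$ depends only on $(a,\delta,\beta)$.

(ii) Suppose $b_0\le\eta'\le1/b_0$ for a fixed $b_0>0$, and $\gamma_0=\int_0^\kappa(\eta-\alpha)\,ds>0$. If $\gamma_0\log^2K$ is below a constant depending on the fixed parameters, then $N_{\rm mon}$ and $N_{\rm IUT}$ both equal
$$\gamma_0^{-2}+K\gamma_0^{-3/2}$$
up to powers of $\log(K/\gamma_0)$.

**Reading the law.** CC obtain the abstention odds as a worst case over heterogeneous risks. Part (i) shows that monotone audits already pay them at the constant-risk law, where unrestricted audits can have a square-root saving. In part (ii) the nearly feasible rules differ only on sets of mass $O(\sqrt{\gamma_0})$. Up to logarithms, extra intervals are then free until $K$ reaches $\gamma_0^{-1/2}$.

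## 4 A sabotage barrier for existential audits

**Theorem 2 (Entropy bound).** Let $\gamma,r,\varepsilon\in(0,1]$, and let $\mathcal B\subset\mathcal A$ be a finite $r$-separated family of rules with margins at most $\gamma$. Suppose that one of the following holds.

(i) Every rule of $\mathcal B$ has $\mu(A)\ge\kappa$. Some audit of size $n$ resists $\varepsilon$-sabotage and has level $\delta$ over the feasible laws with marginal $\mu$. Put $\omega=1+\gamma/\varepsilon$.

(ii) Every rule of $\mathcal B$ has $\mu(A)<\kappa$. Some valid monotone audit of size $n$ has power $\beta$ at $P$. Put $\omega=1$.

If $r\ge C\omega^2\gamma\log(en)$, then
$$
\log|\mathcal B|\le C\,\omega^2\,\frac{n\gamma^2}{r}\,\log(en)\,\log\frac2r .
\tag{2}
$$
In case (i), $C$ depends only on $(a,\delta,\beta)$. In case (ii) it also depends on $(\alpha,\kappa)$.

Case (i) uses neither the outcome $\bot$ nor any change of the score law. Neither case uses finite VC dimension.

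**Corollary 2 (Savings can be exploited).** If every rule has $\mu(A)\ge\kappa$ and margin at most $\gamma^*$, then
$$N_{\rm IUT}\le C\,(1+\gamma^*/\varepsilon)^2\,\mathcal L^4\,(N_\varepsilon+d/\gamma_*).$$

Suppose a valid audit uses $n=N_{\rm IUT}/D\ge d/\gamma_*$ samples, where $D$ exceeds a large multiple of $\mathcal L^4$. By Corollary 2, a vendor can pass it with probability above $1-\beta$ by spoiling a fraction $O(\gamma^*\mathcal L^2/\sqrt D)$ of the items. The larger the saving, the fewer mistakes are needed.

*Mechanism.* The proof (Appendix B) has three parts.

- The saboteur's dynamic program gives a sensitivity $\psi(s)$, measuring how much a correct answer at score $s$ helps the vendor. Because the vendor has the option to spoil, we can truncate it from below.
- For a rule $A$, improve the classifier where $\psi$ is smallest inside $A$, and worsen it where $\psi$ is largest outside $A$. This changes $\psi$, so we take a fixed point. Validity at the resulting law forces a level set of $\psi$ to nearly equal $A$.
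- A bounded nonnegative statistic can be estimated to small relative error after revealing a fraction of order $1/\log n$ of the sample. The level set, and hence $A$, can thus be decoded from little information.

## 5 How much can a robust audit save?

The *sign family* has $2k$ equiprobable score cells arranged in $k$ pairs, and a rule accepts one cell from each pair. Take $\kappa=1/2$, $\eta\equiv1/2$ and $\alpha=1/2-2\gamma$, so that every margin equals $\gamma$.

**Theorem 3 (The exact price on the sign family).** For all large $k$, $k^{-10}\le\gamma\le k^{-1}$ and $\gamma k^{-1/5}\le\varepsilon\le1$,
$$
N_\varepsilon\asymp\frac{k\min\{1,\varepsilon/\gamma\}^2}{\gamma^2\log k},
\qquad
N_{\rm mon}\asymp\frac{k}{\gamma^2\log k},
$$
with constants depending only on $(\delta,\beta)$. The upper bounds are attained by audits valid over all feasible laws.

The audit adds up the excess of each cell's count of correct answers over a high threshold. A small improvement on the accepted cells multiplies their expected excess, which outweighs any deterioration on the other cells (Appendix D). Since $N_{\rm IUT}\asymp k/\gamma^2$ (CC), the exact optimality in Lehmann's theorem fails for overlapping rules, and Theorem 1 needs at least one logarithm.

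## 6 Related work and limitations

The optimality results of Lehmann (1952) and Laska and Meisner (1989) concern a fixed number of component means. CC prove worst-case optimality of the IUT for interval menus and a plug-in barrier on specific families. For identity testing against an arbitrary Boolean class, Bun, Desai and Ferreira Pinto (2026) give Rademacher bounds that match up to a quadratic gap. Zheng and Wang (arXiv:2612.47594) characterize unrestricted Gaussian detection through overlaps. Neither of these two works imposes monotonicity.

Robustness is known to raise testing costs towards estimation costs in particular models. Examples are positivity testing (Juditsky and Nemirovski, 2002), tolerant identity testing (Canonne et al., 2022) and contaminated Gaussian mean testing (Canonne et al., 2023). The last two contain terms of the shape $k\varepsilon^2/\gamma^4$. Theorem 2 covers arbitrary menus and needs only a one-sided, online adversary. Adversaries whose changes seem harmless come from semirandom models (Feige and Kilian, 2001; Moitra, Perry and Wein, 2016).

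Step 1 of our proof is a hybrid argument in the tradition of Yao (1982), which Vadhan (2017) and Kothari and Livni (2018) used to turn refutation into weak learning. Steps 2 and 3 replace the subsequent boosting by a fixed point and an erasure inequality, and this keeps the loss logarithmic.

**Limitations.** Rules are deterministic, losses are binary, and conditional risks are bounded away from 0 and 1. Theorem 1 is informative when $\mathfrak E$ exceeds $d/\gamma_*$ by logarithmic factors, which is a small-margin condition. We do not claim that the power $\mathcal L^4$ is optimal. The saboteur knows $P$ and the audit, sees past reported losses, and need not be computationally efficient. We do not know whether Theorem 2 holds for saboteurs without feedback.

## References

- Berger (1982). Multiparameter hypothesis testing and acceptance sampling. *Technometrics*.
- Berger (1989). Uniformly more powerful tests for hypotheses concerning linear inequalities and normal means. *JASA*.
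- Boucheron, Bousquet, Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: PS*.
- Bun, Desai, Ferreira Pinto Jr. (2026). Testing distributions against bounded distinguishers. arXiv:2607.15645.
- Canonne, Hopkins, Li, Liu, Narayanan (2023). The full landscape of robust mean testing. *FOCS*.
- Canonne, Jain, Kamath, Li (2022). The price of tolerance in distribution testing. *COLT*.
- Cieślak, Czyżewski (2026). The price of choice in selective prediction. arXiv:2610.29067.
- Fan (1972). A minimax inequality and applications. *Inequalities III*.
- Feige, Kilian (2001). Heuristics for semirandom graph problems. *JCSS*.
- Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*.
- Juditsky, Nemirovski (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.*
- Kothari, Livni (2018). Improper learning by refuting. *ITCS*.
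- Laska, Meisner (1989). Testing whether an identified treatment is best. *Biometrics*.
- Lehmann (1952). Testing multiparameter hypotheses. *Ann. Math. Statist.*
- Moitra, Perry, Wein (2016). How robust are reconstruction thresholds for community detection? *STOC*.
- Perlman, Wu (1999). The emperor's new tests. *Statist. Sci.*
- Vadhan (2017). On learning vs. refutation. *COLT*.
- Yao (1982). Theory and applications of trapdoor functions. *FOCS*.
- Zheng, Wang. Adaptive minimax detection of heterogeneous Gaussian blocks. arXiv:2612.47594.

## Appendix A. Roadmap and tools

Appendix B proves Theorem 2, Appendix C proves Theorem 1 and the corollaries, and Appendix D proves Theorem 3. Write $g=\beta-\delta$. Besides the inequalities of Pinsker, Fano, Hoeffding, Bernstein and Berry–Esseen, we use four standard results.

- **Fan (1972).** Let $K$ be nonempty, compact and convex in a Hausdorff topological vector space. Suppose $f(\theta,\theta')$ is continuous in $\theta$, affine in $\theta'$, and zero on the diagonal. Then some $\theta\in K$ has $f(\theta,\theta')\le0$ for all $\theta'\in K$.
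- **Haussler (1995).** An $r$-separated family of VC dimension at most $d$ has logarithmic size at most $Cd\log(2/r)$.
- **Relative deviations** (Boucheron et al., 2005, Theorem 5.1). For a class of sets of VC dimension $v$, with probability at least $1-p$, every member satisfies $|P_nB-PB|\le\xi\sqrt{PB}+\xi^2$, where $\xi^2=C\{v\log(en)+\log(1/p)\}/n$.
- **Varshamov–Gilbert.** For $k\ge8$ there are at least $2^{k/8}$ binary words of length $k$ at pairwise Hamming distance at least $k/8$.

**Lemma 1 (One rule).** If some rule $A$ has $m(A)\le\gamma$, every valid audit with power $\beta$ at $P$ has $n\ge c/\gamma^2$, where $c=c(a,\alpha,\kappa,\delta,\beta)>0$. If $\mu(A)\ge\kappa$, level $\delta$ over the feasible laws with marginal $\mu$ suffices.

*Proof.* We may assume that $\gamma$ is small. If $\mu(A)\ge\kappa$, obtain $Q$ by lowering $\eta$ by $\gamma/\mu(A)$ on $A$. Otherwise take
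$$Q=(1-t)P+tP(\cdot\mid S\in A,L=0),\qquad t=\gamma/\min\{\alpha,1-\kappa\},$$
and note that $P(S\in A,L=0)\ge a\kappa/2$. In both cases $Q$ is feasible and $\chi^2(Q\Vert P)\le C\gamma^2$. Pinsker's inequality gives $2g^2\le n\chi^2(Q\Vert P)$. ∎

**Lemma 2 (Partial revelation).** Let $P_0$ be a law, $\rho\in(0,1/2]$, and let $Q=(1+h)P_0$ be a law with $|h|\le\rho$. With a new symbol $*$, put
$$R_h=(1-\rho)\delta_*+(\rho+h)P_0 .$$
For a function $F$ of $n$ observations with values in $[0,U]$, let $\widehat F(y)$ be the mean of $F$ when the entries $*$ of $y$ are replaced by independent draws from $P_0$. Then $\widehat F$ does not depend on $h$, and
$$\mathrm{KL}(R_h^n\Vert R_0^n)\le\frac{n\,P_0h^2}\rho,\qquad
\mathbb E_{R_h^n}|\widehat F-I|\le I\sqrt{4\rho\log(U/I)},$$
where $I=\mathbb E_{Q^n}F$. The last bound is read as zero if $I=0$.

*Proof.* The first bound follows from $\chi^2(R_h\Vert R_0)=P_0h^2/\rho$.

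For the second, assume $I>0$ and draw $X\sim Q^n$. Independently for each $i$, set $Y_i=X_i$ with probability
$$\frac{\rho+h(X_i)}{1+h(X_i)}\in[0,2\rho],$$
and set $Y_i=*$ otherwise. Then $Y\sim R_h^n$, and given $Y_i=*$ the observation $X_i$ has law $P_0$. Hence $\widehat F(Y)=\mathbb E[F(X)\mid Y]$.

Let $\nu=(F/I)Q^n$, so that $\mathrm{KL}(\nu\Vert Q^n)\le\log(U/I)$. The channel $X\mapsto Y$ sends $\nu$ to $(\widehat F/I)R_h^n$. We can realize this channel by first keeping a random set $J$ of coordinates, each independently with probability $2\rho$, and then erasing further.

For fixed $J$, the chain rule and convexity give
$$\mathrm{KL}(\nu_J\Vert Q^J)\le\sum_{i\in J}\mathbb E_\nu\,\mathrm{KL}\big(\nu(X_i\in\cdot\mid X_{<i})\,\Vert\,Q\big).$$
The right side averages over $J$ to $2\rho\,\mathrm{KL}(\nu\Vert Q^n)$; this is Shearer's inequality. By data processing,
$$\mathrm{KL}\big((\widehat F/I)R_h^n\,\Vert\,R_h^n\big)\le2\rho\log(U/I).$$
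Pinsker's inequality finishes the proof. ∎

## Appendix B. Proof of Theorem 2

### B.1 Rules that meet the coverage floor

Assume case (i) and $|\mathcal B|\ge2$. Set
$$
\sigma=\frac r{16},\quad b=\frac1{a\varepsilon},\quad \omega_0=1+\frac{b\gamma}g,\quad \Lambda=\log\frac{en}g,\quad \rho=\frac1{(320\,\omega_0)^2\Lambda}.
$$
Since $\omega_0\le\omega/(ag)$, the hypothesis on $r$, with $C$ large, gives
$$\gamma/\sigma\le a\rho.\tag{3}$$
For a function $\theta$ with $|\theta|\le\gamma/\sigma$, let $Q_\theta$ have score law $\mu$ and conditional risk $\eta-\theta$. Inner products are in $L^2(\mu)$.

**Step 1: sensitivities bounded from below.** Charge the saboteur $\pi=1/(\varepsilon n)$ per spoiled item. Put $V_n=1-\phi$. For a history $x$ of length $i-1$, define recursively
$$
G_i(x,s)=V_i(x,(s,0))-V_i(x,(s,1)),
$$
$$
V_{i-1}(x)=\int\Big[V_i(x,(s,1))+\max\{(1-\eta(s))G_i(x,s),\,-\pi\}\Big]\mu(ds).
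$$
All $V_i$ take values in $[0,1]$.

Consider the strategy that spoils when the second term in the maximum is larger, and let $Z$ be the number of items it spoils. Its passing probability is $V_0+\pi\,\mathbb EZ$. Making it stop spoiling when the budget runs out changes the outcome with probability at most $\Pr(Z>\varepsilon n)\le\pi\,\mathbb EZ$. The stopped strategy therefore passes with probability at least $V_0$. Since the audit resists $\varepsilon$-sabotage, $V_0\le1-\beta$.

Put $D_i=\max\{G_i,-\pi/(1-\eta)\}\in[-b/n,1]$. For an unspoiled sample $X\sim Q_\theta^n$,
$$
\mathbb E[V_i\mid X_{<i}]-V_{i-1}
=\int\big[(1-\eta+\theta)G_i-(1-\eta)D_i\big]d\mu\le\int\theta D_i\,d\mu,
$$
because $G_i\le D_i$ and $1-\eta+\theta\ge0$. Define
$$
F_s(x)=b+\sum_{i=1}^nD_i(x_{<i},s)\in[0,n+b],\qquad \psi_\theta(s)=\mathbb E_{Q_\theta^n}F_s-b.
$$
If $Q_\theta$ is feasible, then $\mathbb EV_n\ge1-\delta$. Summing the increments gives
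$$
\langle\theta,\psi_\theta\rangle\ge g\qquad\text{whenever }Q_\theta\text{ is feasible.}\tag{4}
$$
The functions $F_s$ depend on the audit and on $P$, but not on $\theta$.

**Step 2: a null law that traces out the rule.** At most one rule of $\mathcal B$ has $\mu(A)<\sigma$; discard it. For each remaining rule $A$, let $K_A$ be the set of $\theta$ with
$$
0\le\theta\le\frac\gamma\sigma\ \text{ on }A,\quad\int_A\theta\,d\mu=\gamma,\qquad
-\frac\gamma\sigma\le\theta\le0\ \text{ on }A^c,\quad\int_{A^c}\theta\,d\mu\ge-2\gamma.
$$
This set is nonempty, convex and weakly compact. Each $\theta\in K_A$ makes $A$ feasible and satisfies $\int\theta^2d\mu\le3\gamma^2/\sigma$.

The function $f(\theta,\theta')=\langle\theta-\theta',\psi_\theta\rangle$ is affine in $\theta'$ and vanishes on the diagonal. As a function of $\theta$, it is a finite sum of integrals of bounded kernels against tensor powers of $\theta$. Approximating each kernel in $L^2$ by finite sums of products shows that it is weakly continuous on $K_A$. Fan's inequality and (4) now give $\theta_A\in K_A$ such that $\psi=\psi_{\theta_A}$ satisfies
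$$
\langle\theta',\psi\rangle\ge\langle\theta_A,\psi\rangle\ge g\qquad\text{for all }\theta'\in K_A.\tag{5}
$$

Let $\ell=\inf\{t:\mu(A\cap\{\psi\le t\})\ge\sigma\}$, so $\ell\le n$. The set $A\cap\{\psi\le\ell\}$ has mass at least $\sigma$, and $A\cap\{\psi<\ell\}$ has mass at most $\sigma$. Let $\theta'$ be constant on $A\cap\{\psi\le\ell\}$ with integral $\gamma$, and zero elsewhere. Then $\theta'\in K_A$, and (5) gives $\ell\ge g/\gamma$.

Suppose that $A^c\cap\{\psi>\ell/2\}$ had mass at least $2\sigma$. We could then also make $\theta'$ constant on that set with integral $-2\gamma$ and stay in $K_A$. This would give $\langle\theta',\psi\rangle\le\gamma\ell-2\gamma(\ell/2)=0$, contradicting (5).

Hence, outside an exceptional set of mass at most $3\sigma$,
$$
\psi\ge\ell\ \text{ on }A,\qquad\psi\le\ell/2\ \text{ on }A^c,\qquad\text{where } g/\gamma\le\ell\le n.\tag{6}
$$

**Step 3: decoding one score.** Write $Q_{\theta_A}=(1+h_A)P$. By (3), $|h_A|\le\rho$. Also
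$$
Ph_A^2=\int\frac{\theta_A^2}{\eta(1-\eta)}\,d\mu\le\chi:=\frac{6\gamma^2}{a\sigma}.
$$
Choose an integer power $\tau$ of $3/2$ in $[0.6\ell,0.9\ell]$. As $A$ varies, $\tau$ takes at most $3\Lambda$ values.

Apply Lemma 2 with $P_0=P$ and $F=F_s$. Given $Y\sim R_{h_A}^n$, guess that $s\in A$ if $\widehat F_s(Y)>b+\tau$. We claim that for nonexceptional $s$ this guess is wrong with probability at most $1/16$. Put $I=b+\psi(s)$, and note that
$$
b+\ell\le\omega_0\ell,\qquad\log\frac{e(n+b)}{b+\ell}\le\Lambda,\qquad\sqrt{4\rho\Lambda}=\frac1{160\,\omega_0}.
$$

- If $s\in A$, then $I\ge b+\ell$, so $\mathbb E|\widehat F_s/I-1|\le1/(160\omega_0)$. A wrong guess requires $\widehat F_s/I\le(b+0.9\ell)/(b+\ell)\le1-1/(10\omega_0)$.
- If $s\notin A$, then $I\le b+\ell/2$. The map $t\mapsto t\sqrt{\log(e(n+b)/t)}$ increases on $(0,n+b]$. Hence $\mathbb E|\widehat F_s-I|\le(b+\ell)\sqrt{4\rho\Lambda}\le\ell/160$. A wrong guess requires $\widehat F_s-I\ge\ell/10$.

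Markov's inequality proves the claim in both cases.

**Step 4: decoding the rule.** Take $J=\lceil\log_2(1/\sigma)\rceil$ independent copies of $Y$. Let $\widehat A$ be the set of scores that a majority of the copies place in $A$. Each nonexceptional score is misclassified with probability at most $2^J16^{-J/2}\le\sigma$. Therefore
$$\mathbb E\,\mu(\widehat A\triangle A)\le4\sigma=r/4.$$
With probability at least $1/2$ the distance is below $r/2$, and then $A$ is the unique member of $\mathcal B$ nearest to $\widehat A$.

Let $\mathcal B'$ be the largest subfamily with a common value of $\tau$, so $|\mathcal B|\le6\Lambda|\mathcal B'|$. The decoder is the same for all $A\in\mathcal B'$. For $A$ uniform on $\mathcal B'$, Lemma 2 bounds the mutual information between $A$ and the $J$ copies by $Jn\chi/\rho$. Fano's inequality gives
$$
\log|\mathcal B|\le\frac{2Jn\chi}\rho+\log(24\Lambda).\tag{7}
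$$
The audit distinguishes $P$ from the feasible law $Q_{\theta_A}$, so $n\chi\ge2g^2$ by Pinsker's inequality. The last term of (7) is therefore at most a constant times the first. Substituting the values of $J$, $\chi$ and $\rho$ proves (2).

### B.2 Rules below the coverage floor

Assume case (ii). We use the same four steps, with $\bot$ in the role of the wrong answer. Replace $\gamma$ by $\gamma/\alpha$, so that all margins in $\mathcal B$ are at most $\alpha\gamma$. Take $\sigma=(1-\kappa)r/16$, $b=0$ and $\omega_0=1$, and define $\Lambda$ and $\rho$ as before. With $C$ large, the hypothesis gives $\gamma/\sigma\le a\rho/4$. In particular $\gamma\le1/2$.

In the definition of $K_A$, require $\int_{A^c}\theta\,d\mu=-2\gamma$ exactly. The set is still nonempty because $\mu(A^c)>1-\kappa\ge2\sigma$. For $\theta\in K_A$ define
$$
Q_\theta(ds,0)=(1-\eta+\theta)\,\mu(ds),\qquad Q_\theta(ds,1)=\eta\,\mu(ds),\qquad Q_\theta(\bot)=\gamma.
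$$
This is a probability law, since $\int\theta\,d\mu=-\gamma$. The rule $A$ gains correct mass $\gamma$. Its coverage rises by $\gamma$, and its excess error $Q(S\in A,L=1)-\alpha Q(S\in A)$ falls by $\alpha\gamma$. So $Q_\theta$ is feasible.

*Step 1.* Let $V_i(x)$ be the passing probability when the history $x$ is completed by draws from $P$. Then $V_0\le1-\beta$. By monotonicity,
$$D_i(x,s):=V_i(x,(s,0))-V_i(x,\bot)\in[0,1].$$
Under $Q_\theta$ the conditional mean increment of $V_i$ equals $\int\theta D_i\,d\mu$. Thus (4) holds, and now $\psi_\theta\ge0$.

*Step 2.* Extend the first test function $\theta'$ by a constant on $A^c$ with integral $-2\gamma$. Since $\psi\ge0$, (5) still gives $\ell\ge g/\gamma$. The second test function already has integral $-2\gamma$ on $A^c$. Hence (6) holds.

*Steps 3 and 4.* Apply Lemma 2 with $P_0=(1-\gamma)P+\gamma\delta_\bot$, which does not depend on $A$. The function $h_A=dQ_{\theta_A}/dP_0-1$ vanishes at $\bot$, and
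$$
h_A(s,l)=\frac{\gamma+\mathbf 1\{l=0\}\,\theta_A(s)/(1-\eta(s))}{1-\gamma}.
$$
So $|h_A|\le4\gamma/(a\sigma)\le\rho$ and $P_0h_A^2\le\chi:=C\gamma^2/\sigma$. The derivation of (7) is unchanged. Its last term is absorbed because $n\gamma^2\ge c$ by Lemma 1. ∎

## Appendix C. Proofs of Theorem 1 and the corollaries

### C.1 The IUT

Let $n=\lceil C\mathcal L^2(\mathfrak E+d/\gamma_*)\rceil$ with $C$ large. The definition of $\mathfrak E$ and Haussler's bound give
$$\gamma_*^{-2}\le\mathfrak E\le Cd\gamma_*^{-2},$$
so $\log(en)=O(\mathcal L)$.

Split the menu into classes $\{A:\gamma/2<m(A)\le\gamma\}$, where $\gamma\in[\gamma_*,1]$ is a power of two. There are $O(\mathcal L)$ classes. Let $f_A$ denote either $\mathbf 1\{S\in A\}$ or $\mathbf 1\{S\in A\}(L-\alpha)$. We claim that with probability at least $\beta$, in every class and for both choices of $f_A$,
$$
\sup_A|(P_n-P)f_A|\le\gamma/4.\tag{8}
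$$

Fix a nonempty class. For each $r_j=2^{-j}\in[\gamma,1]$, choose a maximal $r_j$-separated subfamily. Link each rule at level $j\ge1$ to a nearest rule at level $j-1$, and link the rules at level $0$ to the zero function.

Level $j$ has at most $e^{H_\gamma(r_j)}$ links. Each link is a function bounded by one with second moment at most $2r_j$. By Bernstein's inequality and a union bound over classes, levels and links, with probability at least $1-(1-\beta)/2$ the total deviation along every chain is at most
$$
C_1\sum_j\left\{\sqrt{\frac{r_j(H_\gamma(r_j)+\mathcal L)}n}+\frac{H_\gamma(r_j)+\mathcal L}n\right\}
\le C_2\left\{\mathcal L\gamma\sqrt{\frac{\mathfrak E}n}+\sqrt{\frac{\mathcal L}n}+\frac{\gamma\mathfrak E+\mathcal L^2}n\right\}\le\frac\gamma8 .
$$
Here we used $r_jH_\gamma(r_j)\le\gamma^2\mathfrak E$.

Every rule $A$ of the class is within distance $\gamma$ of some $A'$ at the last level. The difference $f_A-f_{A'}$ is a combination of the four indicators of $(A\setminus A')\times\{l\}$ and $(A'\setminus A)\times\{l\}$, with coefficients in $[-1,1]$. These sets have probability at most $\gamma$ and belong to a class of VC dimension $O(d)$.

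By relative deviations, with probability at least $1-(1-\beta)/2$ all these remainders are at most $4(\xi\sqrt\gamma+\xi^2)$, where $\xi^2=O(d\mathcal L/n)$. This is at most $\gamma/8$, which proves (8).

Inverting Hoeffding's inequality gives
$$
U_A\le\frac{T_A}n+\sqrt{\frac{\log(2/\delta)}{2n}},\qquad L_A\ge\frac{E_A}{T_A}-\sqrt{\frac{\log(2/\delta)}{2T_A}}.
$$
Work on the event (8). If $\kappa-\mu(A)>\gamma/2$, then $T_A/n<\kappa-\gamma/4$, so $U_A<\kappa$. Otherwise $\int_A(\eta-\alpha)d\mu>\gamma/2$, so
$$E_A-\alpha T_A>n\gamma/4>\sqrt{T_A\log(2/\delta)/2},$$
and $L_A>\alpha$. The IUT therefore rejects, which proves the middle inequality of Theorem 1.

### C.2 Monotone and sabotage-resistant audits

Let $n=N_{\rm mon}$. By C.1, $\log(en)=O(\mathcal L)$. Fix $\gamma_*\le\gamma\le r\le1$, so that $\log(2/r)\le\mathcal L$. Lemma 1 gives $r/\gamma^2\le\gamma_*^{-2}\le Cn$.

If $r\ge C\mathcal L\gamma$, split a largest $r$-separated family of rules with margin at most $\gamma$ according to whether $\mu(A)\ge\kappa$. Apply Theorem 2, with $\varepsilon=1$, to the larger part. This gives $rH_\gamma(r)/\gamma^2\le C\mathcal L^2n$.

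If $r<C\mathcal L\gamma$, Haussler's bound gives $rH_\gamma(r)/\gamma^2\le C\mathcal L^2d/\gamma_*$. Hence
$$\mathfrak E\le C\mathcal L^2(N_{\rm mon}+d/\gamma_*),$$
which completes the proof of Theorem 1.

For Corollary 2, the supremum in (1) may be restricted to $\gamma\le\gamma^*$. Repeat the argument with $n=N_\varepsilon$ and $\omega=1+\gamma^*/\varepsilon$, splitting at $r=C\omega^2\mathcal L\gamma$. Only case (i) of Theorem 2 and the fixed-marginal part of Lemma 1 are needed. The result is $\mathfrak E\le C\omega^2\mathcal L^2(N_\varepsilon+d/\gamma_*)$, and C.1 finishes the proof. ∎

### C.3 Interval menus

For $w\le w_0$, cut $[\kappa-w,\kappa+w)$ into $K-1$ adjacent pairs of equal blocks. Consider the rules that accept $[0,\kappa-w)$ and one block from each pair. They have coverage $\kappa$ and use at most $K$ intervals. By Varshamov–Gilbert, at least $2^{(K-1)/8}$ of them are $w/4$-separated.

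*Part (i).* Take $w=w_0$. These rules have margin $\kappa\gamma$. We may assume $\gamma\le\kappa$ and $n=N_{\rm mon}\le K/\gamma^3$, so that $\log(en)\le C\log(K/\gamma)$. The smallness assumption then verifies the hypothesis of Theorem 2(i) with $\varepsilon=1$. Hence
$$n\log(K/\gamma)\log(1/w_0)\ge\frac{cKw_0}{\kappa^2\gamma^2}.$$
Finally, $w_0/\kappa^2\ge(1-\kappa)/\kappa$.

*Part (ii).* Let $A^*=[0,\kappa)$. Since $\gamma_0>0$ and $\eta$ increases, $0<\eta(\kappa)-\alpha<1$. Every rule satisfies
$$
\int_A(\eta-\alpha)=\gamma_0+\int_{A\triangle A^*}|\eta-\eta(\kappa)|+(\eta(\kappa)-\alpha)(\mu(A)-\kappa).
$$
So $m(A)\le\gamma$ implies $\gamma_0+b_0\,\mu(A\triangle A^*)^2/4\le2\gamma$. It follows that $\gamma_0/2\le\gamma_*\le\gamma_0$, and that $H_\gamma(r)=0$ for $r>C\sqrt\gamma$. With $d=2K$, Haussler's bound gives $\mathfrak E\le C(\gamma_0^{-2}+\mathcal LK\gamma_0^{-3/2})$. Theorem 1 yields the upper bound.

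For the lower bound take $w=\sqrt{\gamma_0}$. The block rules have margin at most $(1+1/b_0)\gamma_0$. By the upper bound, $\log(eN_{\rm mon})=O(\log(K/\gamma_0))$, so the smallness assumption verifies the hypothesis of Theorem 2(i). This gives $N_{\rm mon}\ge cK\gamma_0^{-3/2}/\log^2(K/\gamma_0)$. Lemma 1 supplies the term $\gamma_0^{-2}$. ∎

## Appendix D. Proof of Theorem 3

Put $t=\min\{1,\varepsilon/\gamma\}\in[k^{-1/5},1]$ and
$$
z=\sqrt{\tfrac1{10}\log k},\qquad\lambda=\Big(\frac{10t}{\gamma z}\Big)^2,\qquad u=\lceil\lambda+z\sqrt\lambda\rceil,\qquad v=u-\lambda,\qquad n=\lceil8k\lambda\rceil .
$$
Then $n\asymp kt^2/(\gamma^2\log k)$ and $v\gamma\ge10t$.

**The counts.** The audit draws $N\sim\mathrm{Poi}(4k\lambda)$. If $N>n$, which has probability $o(1)$, it does not reject. Otherwise it counts the correct answers $X_c$ in each cell $c$ among the first $N$ items.

Apart from this truncation, under any law $Q$ the counts are independent $\mathrm{Poi}(\lambda_c)$ variables with $\sum_c\lambda_c\le4k\lambda$. A sum of 1-Lipschitz functions of the individual counts therefore has variance at most $4k\lambda$.

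Under $P$, every $\lambda_c$ equals $\lambda$. If $A$ is feasible under $Q$, then $Q(S\in A,L=0)\ge(1-\alpha)/2=1/4+\gamma$. So the $k$ intensities in $A$ average at least $\lambda(1+4\gamma)$.

**Poisson estimates.** Let $M(x)=\mathbb E(\mathrm{Poi}(x)-u)_+$. This function is increasing and convex, with $M'(x)=\Pr(\mathrm{Poi}(x)\ge u)$. Put $q=M'(\lambda)$. For large $k$ we have $\lambda\ge k$, so the Berry–Esseen bound gives
$$
q=k^{-1/20+o(1)},\qquad M(\lambda)\ge\sqrt\lambda\,\Pr\big(\mathrm{Poi}(\lambda)\ge u+\sqrt\lambda\big)=\sqrt\lambda\,k^{-1/20+o(1)}.
$$
Also $4\gamma u\le8\gamma\lambda\le z\sqrt\lambda\le v$ for large $k$. Hence, for $0\le y\le4\gamma$ and $j\ge u$,
$$
\frac{\Pr(\mathrm{Poi}(\lambda(1+y))=j)}{\Pr(\mathrm{Poi}(\lambda)=j)}=(1+y)^je^{-\lambda y}\ge e^{vy-uy^2/2}\ge e^{vy/2}.\tag{9}
$$

**The case $\varepsilon\ge\gamma$.** Let $T=\sum_c(X_c-u)_+$, so that $\mathbb E_PT=2kM(\lambda)$. Under a feasible law, Jensen's inequality on the accepted cells and (9) give
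$$\mathbb ET\ge kM(\lambda(1+4\gamma))\ge ke^{2v\gamma}M(\lambda)\ge3kM(\lambda).$$
The means differ by at least $\Gamma=kM(\lambda)$, and $\Gamma/\sqrt{k\lambda}\to\infty$. Reject when $T\le\mathbb E_PT+\Gamma/2$. By Chebyshev's inequality both error probabilities are $o(1)$, uniformly over feasible laws.

Removing a correct answer cannot increase $T$, so this audit is monotone. It bounds both $N_{\rm mon}$ and $N_\varepsilon$.

**The case $\varepsilon<\gamma$.** Let $T=\sum_c\{(X_c-u)_+-qX_c\}$ and
$$B(x)=M(x)-M(\lambda)-q(x-\lambda).$$
The function $B$ is nonnegative, convex, and increasing on $[\lambda,\infty)$. Under a feasible law, Jensen's inequality and (9) give
$$
\mathbb ET-\mathbb E_PT=\sum_cB(\lambda_c)\ge kB(\lambda(1+4\gamma))\ge kq\lambda\int_0^{4\gamma}\frac{vy}2\,dy\ge40kq\lambda\varepsilon=:\Gamma .
$$
Moreover $\Gamma/\sqrt{k\lambda}=400\,q\sqrt k\,t^2/z\ge k^{1/20-o(1)}$.

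Reject when $T\le\mathbb E_PT+\Gamma/2$. Spoiling one item raises $T$ by at most $q$, so any saboteur raises it by at most $q\varepsilon n\le\Gamma/4$. By Chebyshev's inequality the level is $o(1)$ and the power against every saboteur is $1-o(1)$.

**Lower bounds.** By Varshamov–Gilbert, the menu contains at least $2^{k/8}$ rules that are $1/8$-separated. The upper bounds and $\gamma\ge k^{-10}$ give $\log(eN_\varepsilon)=O(\log k)$. Since $\omega\le2/t\le2k^{1/5}$ and $\gamma\le1/k$, the hypothesis of Theorem 2(i) holds for large $k$. Inequality (2) then gives
$$N_\varepsilon\ge\frac{c\,k\,t^2}{\gamma^2\log k}.$$
Taking $\varepsilon=1$ gives the lower bound on $N_{\rm mon}$. ∎
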